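# Optimal Division for Divide and Conquer Local Average Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer local average regression relies on every data block having a small mesh norm, yet the blocks are customarily drawn at random. We ask how small the mesh norms become when the division is chosen. For $N$ random inputs on a torus and any number $m=o(N)$ of equal blocks, we determine the smallest possible value of the largest mesh norm up to a factor $1+o(1)$, in every dimension and for every norm. The answer has a phase transition. In Euclidean dimension $d\ge2$ there is a constant $0<\kappa<\infty$ such that the obvious lower bound, the largest distance to an $m$th nearest neighbor, is asymptotically attained if and only if $m\le(\kappa+o(1))\log N$. For $m\gg\log N$ the loss in volume equals the density $\theta$ of the thinnest covering of space by balls. We also obtain a sharp threshold for the averaged Nadaraya–Watson estimate with the naive kernel. Let $\Lambda$ be the least expected number of inputs in a kernel window. With at most $(1-\varepsilon)\Lambda/\theta$ blocks, some division attains the optimal learning rate. With at least $(1+\varepsilon)\Lambda/\theta$ blocks, no division is even consistent.

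**KEY WORDS:** Divide and Conquer Strategy, Local Average Regression, Mesh Norm, Covering Density, Cover Decomposition

## 1 Introduction

A data set that is too large for one machine can be cut into $m$ blocks, processed block by block, and summarized by the average of the $m$ results. In nonparametric regression this strategy often keeps the accuracy of the whole sample, as long as $m$ is not too large (Zhang et al., 2015).

Chang et al. (2016) applied it to local average regression and called the method average mixture local average regression (AVM-LAR). They traced the restriction on $m$ to the *mesh norm* of a block, the largest distance from a point of the input space to that block. Their guarantee for AVM-LAR requires every mesh norm to be at most the bandwidth. They proposed two remedies for the failure of this event: enlarging the bandwidth, and omitting empty blocks from the average. In both, the division is random. The same is true of later work on distributed nearest neighbor rules (Qiao et al., 2019; Ryu and Kim, 2022). We study the remaining step of the method: *how small can all the mesh norms be made by choosing the division?*

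If all $m$ mesh norms are at most $h$, then every ball of radius $h$ contains $m$ inputs. For random inputs, the radius at which this necessary condition begins to hold is well understood (Penrose, 2023). For arbitrary point sets the condition is far from sufficient, since there are coverings of the plane by unit discs, of arbitrarily high multiplicity, that cannot be split into two coverings (Pach and Pálvölgyi, 2016). The closest positive result is due to Balister et al. (2010). For Poisson points in the plane and fixed $m$, they proved that the probability of an $m$-fold covering that cannot be split into $m$ coverings is $O_m(1/\log N)$. For fixed $m$ their conclusion is finer than ours. In distributed regression, however, $m$ grows with $N$.

The first aim of this paper is to find the optimal mesh norm for all $m=o(N)$. We show that the necessary condition remains sufficient, to first order, up to $m=\kappa\log N$ and no further. This is a covering counterpart of the theorem of McDiarmid and Müller (2011) on the chromatic and clique numbers of random geometric graphs, and we borrow their combination of linear programming duality with weighted scan statistics. We also use shifted grids in the manner of Hochbaum and Maass (1985). The covering density is already known to govern the size of a *single* smallest dominating set (Bonato et al., 2015; Mitsche and Penrose, 2021). The main new ingredient here is an extremal inequality for coverings, Lemma 3, which shows that $\kappa>0$.

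The second aim is to find how many blocks the unmodified average can tolerate. For the naive kernel, choosing the division gains a factor of order $\log N$ over random division, and the resulting threshold is sharp, including its constant.

Section 2 states the results on mesh norms. Section 3 describes the division and its consequences for regression. Section 4 gives examples, Section 5 contains all proofs, and Section 6 concludes.

## 2 Optimal Division of the Data

### 2.1 Mesh Norms

To avoid boundary effects we take the input space to be the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$. Distances come from a norm $\|\cdot\|$ on $\mathbb R^d$ whose closed unit ball $B$ has volume $v$. After rescaling the norm we may assume $B\subseteq[-1,1]^d$. The inputs $X_1,\dots,X_N$ are independent with a continuous density $p$, and $p_0=\min p>0$. It is convenient to measure a radius $h$ by
$$\Lambda(h)=Np_0vh^d .$$
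For small $h$ this is asymptotically the least expected number of inputs in a ball of radius $h$.

A *division* is a partition of the sample into blocks $D_1,\dots,D_m$ of equal size $n=N/m$. Limits are taken along sequences with $n\to\infty$, and $m$ may be bounded or not. "With high probability" means with probability tending to one. Put
$$h_{D_j}=\max_{x\in\mathcal X}\min_{X_i\in D_j}\|x-X_i\|,\qquad H=\min_{\text{divisions}}\ \max_{j\le m}h_{D_j}.$$
Let $R$ be the maximum over $x\in\mathcal X$ of the distance from $x$ to its $m$th nearest input. Then $R\le H$.

As a baseline we record the standard coupon collector behavior of a random division.

**Proposition 1.** *If $n/\log N\to\infty$ and the division is random, then $\Lambda(\max_jh_{D_j})/(m\log N)\to1$ in probability.*

### 2.2 The Limit Function

Let $\mathcal N(L)$ be the least number of translates of $B$ that cover $[0,L]^d$. The *covering density* of $B$ is
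$$\theta=\lim_{L\to\infty}v\,\mathcal N(L)/L^d\ \ge1 .$$
For the Euclidean norm, $\theta>1$ whenever $d\ge2$ (see Rogers, 1964).

A *cover* is a locally finite set $C\subset\mathbb R^d$ with $C+B=\mathbb R^d$. A Borel function $\varphi:\mathbb R^d\to[0,1]$ with bounded support is *admissible* if
$$\sum_{c\in C}\varphi(c)\ge1\quad\text{for every cover }C .$$
The indicator $I_B$ is admissible. Each admissible function gives a necessary condition for a division to exist, because $m$ disjoint covers must have total weight at least $m$.

Let $\lambda$ be Lebesgue measure divided by $v$, so that $\lambda(B)=1$. For $s>0$ and $a\ge0$ define
$$G_\varphi(s)=\int(1-e^{-s\varphi})\,d\lambda,\qquad \psi_\varphi(a)=\inf_{s>0}\frac{1+sa}{G_\varphi(s)},\qquad \psi(a)=\sup_{\varphi\text{ admissible}}\psi_\varphi(a).\tag{2.1}$$
For $\varphi=I_B$ we write $g(s)=1-e^{-s}$ in place of $G_\varphi(s)$, and $\psi_0$ in place of $\psi_\varphi$. Then $\psi_0(0)=1$. For $a>0$, differentiation shows that $\psi_0(a)$ is the root $t>a$ of
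$$t-a-a\log(t/a)=1,\tag{2.2}$$
and that the infimum is attained at $s=\log(t/a)$. The function $\psi_0$ is continuous, $1+a\le\psi_0(a)\le2(1+a)$, and $\psi_0(a)/a\to1$ as $a\to\infty$.

**Theorem 1.** *For all $a\ge0$,*
$$\max\{\psi_0(a),\theta a\}\le\psi(a)\le\theta\psi_0(a).\tag{2.3}$$
*The ratio $\psi/\psi_0$ is continuous and nondecreasing on $[0,\infty)$ and tends to $\theta$. If $\theta>1$, there is a constant*
$$0<\kappa\le\frac1{\theta-1-\log\theta},$$
*depending only on the norm, such that $\psi(a)=\psi_0(a)$ if and only if $a\le\kappa$.*

### 2.3 The Optimal Mesh Norm

Write $\Psi(m)=\psi(m/\log N)\log N$ and $\Psi_0(m)=\psi_0(m/\log N)\log N$. The following is our main result.

**Theorem 2.** *For every sequence with $n=N/m\to\infty$,*
$$\frac{\Lambda(H)}{\Psi(m)}\to1\qquad\text{and}\qquad\frac{\Lambda(R)}{\Psi_0(m)}\to1\quad\text{in probability.}\tag{2.4}$$
*In particular:*

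*(a) if $\theta>1$, then $H/R\to1$ in probability if and only if $\limsup m/\log N\le\kappa$;*

*(b) if $m/\log N\to\infty$, then $\Lambda(H)/m\to\theta$ in probability.*

*The same statements hold if the blocks may have arbitrary sizes.*

The limit for $R$ is essentially Proposition 4.9 of Penrose (2023) and is included for comparison. The contribution is the limit for $H$.

By (2.3), $H^d$ has order $(m+\log N)/N$, whereas a random division gives $m\log N/N$. Thus all mesh norms can have the best possible order $n^{-1/d}$ exactly when $m$ is at least of order $\log N$.

Part (a) identifies what limits a division. Below $\kappa\log N$ blocks, it is a single ball with too few inputs. Above that point, there are regions in which every ball has enough inputs but the inputs cannot be shared among $m$ covers.

One might hope to do better if predictions are needed only at the observed inputs. Let $H^\circ$ be defined like $H$, with the maximum over $x\in\mathcal X$ replaced by the maximum over $x\in\{X_1,\dots,X_N\}$.

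**Theorem 3.** *If $\liminf m/\log N>0$, then $\Lambda(H^\circ)/\Psi(m)\to1$ in probability, for equal or arbitrary block sizes.*

With arbitrary sizes, $H^\circ$ is the radius at which the random geometric graph on the inputs first has $m$ disjoint dominating sets. Theorem 3 therefore also locates the threshold for its domatic number to reach $m$.

## 3 AVM-LAR with a Chosen Division

### 3.1 The Division Step

A division within a factor $1+\varepsilon$ of the optimum can be found from local counts. Algorithm 1 outlines the method, and Lemma 4 specifies its parameters.

> **Algorithm 1: Division by local packing**
>
> **Initialization:** Fix a target radius $h$, a grid of cells much smaller than $h$, and $q$ shifted tilings of $\mathcal X$ by cubes much larger than $h$.
>
> **Counting:** Count the inputs in each cell.
>
> **Local packing:** For each tile, solve the linear program (5.4) and round its solution. This gives $\lceil m/q\rceil$ sets of inputs, each covering the tile.
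>
> **Assembly:** Within each tiling, form $\lceil m/q\rceil$ blocks by taking one set from every tile, pairing large sets with small blocks.
>
> **Output:** Keep $m$ blocks and fill them to size $n$ with the remaining inputs.

For fixed accuracy, the size of each linear program does not depend on $N$ or $m$.

### 3.2 The Maximal Number of Blocks

Let the pairs $(X_i,Y_i)$ be independent with law $\rho$, input density $p$, and $|Y_i|\le M$. Suppose that $f_\rho(x)=\mathbf E\{Y\mid X=x\}$ belongs to the class $\mathcal F^{c_0,r}$ of functions with $|f(x)-f(x')|\le c_0\|x-x'\|^r$, where $0<r\le1$. We write $\|\cdot\|_\rho$ for the $L^2$ norm under the input law.

The naive kernel estimate $f_{j,h}(x)$ is the mean of the responses in $D_j$ whose inputs lie within distance $h$ of $x$. As in Chang et al. (2016), it is $0$ when there are none. The AVM-LAR estimate is $\overline f_h=m^{-1}\sum_jf_{j,h}$.

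**Theorem 4.** *Let $h\asymp N^{-1/(2r+d)}$.*

*(a) If $\limsup m/\Lambda(h)<1/\theta$, there is a division, depending only on the inputs, for which*
$$\sup_{\rho:\,f_\rho\in\mathcal F^{c_0,r}}\mathbf E\|\overline f_h-f_\rho\|_\rho^2=O\big(N^{-2r/(2r+d)}\big).$$

*(b) If $\liminf m/\Lambda(h)>1/\theta$ and $Y\equiv M$, there is $c>0$ such that, with high probability, $\|\overline f_h-f_\rho\|_\rho^2\ge c$ for every partition into $m$ blocks, of equal sizes or not.*

The rate in (a) is the optimal learning rate (Stone, 1982). For comparison, take a random division and $Y\equiv M$. The bias at $x$ has size $M(1-\pi_x)^n$, where $\pi_x\le(\max p)vh^d$ is the mass of the window. This is at least $Me^{-C\Lambda(h)/m}$. Hence a random division needs $m=O(\Lambda(h)/\log N)$ for the optimal rate, and is inconsistent when $m\asymp\Lambda(h)$.

Theorem 4 concerns the plain average. The qualified average of Chang et al. (2016) changes the synthesis step and is not subject to (b).

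## 4 Examples

The values below are consequences of the theorems, not simulations.

**Example 1 (box kernel).** For the maximum norm, and for $d=1$, we have $\theta=1$. Then $H/R\to1$ for every $m=o(N)$, and there is no transition.

**Example 2 (Euclidean plane).** Here $\theta=2\pi/\sqrt{27}$ (Kershner, 1939), so $0<\kappa<52$. The threshold in Theorem 4 is $m\approx0.827\,\Lambda(h)$. Equations (2.2)–(2.4) give the following limits, rounded to two decimals.

| $m/\log N$ | $1$ | $10$ | $100$ | $\infty$ |
|---|---|---|---|---|
| $\Lambda(R)/m$ | 3.15 | 1.52 | 1.15 | 1 |
| bounds for $\Lambda(H)/m$ | 3.15–3.80 | 1.52–1.83 | 1.21–1.39 | 1.21 |

For a random division the corresponding quantity grows like $\log N$.

## 5 Proofs

### 5.1 Proof of Proposition 1

If $\Lambda(h)=(1+\varepsilon)m\log N$, a given block misses a given ball of radius $h$ with probability at most $N^{-1-\varepsilon}$. A union bound over the $m$ blocks and an $\varepsilon h$-net of size $O(n)$ gives $\max_jh_{D_j}\le(1+\varepsilon)h$ with high probability.

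If $\Lambda(h)=(1-\varepsilon)m\log N$, then near a minimizer of $p$ there are at least $cn/\log N$ disjoint balls of radius $h$, each of mass at most $(1-\varepsilon/2)(\log N)/n=o(1)$. Count the pairs consisting of a block and a ball that it misses. The mean count is at least $N^{\varepsilon/2-o(1)}$. The indicators are independent across blocks and negatively correlated within a block, so the variance is at most the mean. Hence the count is positive with high probability. $\square$

### 5.2 Proof of Theorem 1

Given $\varphi$, we call $\sum_{c\in C}\varphi(c)$ the *cost* of a set $C$.

**Lemma 1.** *The infimum of $\int\varphi\,d\lambda$ over admissible $\varphi$ is $1/\theta$.*

**Proof.** Extend an optimal covering of $[0,L]^d$ periodically, and shift it by a uniform vector in $[0,L)^d$. The result is a cover with expected cost at most $v\mathcal N(L)L^{-d}\int\varphi\,d\lambda$. Letting $L\to\infty$ gives $\int\varphi\,d\lambda\ge1/\theta$. Conversely, $I_{[-1,L+1]^d}/\mathcal N(L)$ is admissible, and its integral tends to $1/\theta$. $\square$

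The next lemma covers everything except a small ball, using only centers outside $B$.

**Lemma 2.** *There is $K\ge1$, depending only on the norm, with the following property. Let $\varphi$ be admissible and put $A=\int_{B^c}\varphi\,d\lambda$. There is a measurable function $w$ on $(0,1]$ with*
$$w(\delta)\le\frac{2KA}{\delta},\qquad\int_0^1w(\delta)\,d\delta\le2KA,$$
*such that for every $\delta\in(0,1]$ some locally finite set $C_\delta$ of cost at most $w(\delta)$ satisfies $C_\delta+B\supseteq\{y:\|y\|\ge\delta\}$.*

**Proof.** Partition $\mathbb R^d$ into congruent cubes of diameter $1/4$. In every cube disjoint from $B$, choose a point at which $\varphi$ is at most its mean over the cube. The total cost is at most a constant times $A$. These points cover $\{\|y\|\ge1\}$, because the cube containing $y+y/(2\|y\|)$ is disjoint from $B$ and lies within distance $3/4$ of $y$.

Fix a finite $1/4$-net $\{\omega_i\}$ of the unit sphere, and let
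$$S_\delta=\{z:1+\delta/4\le\|z\|\le1+\delta/2\}.$$
By scaling, each sector $\{z\in S_\delta:\|z/\|z\|-\omega_i\|\le1/4\}$ has measure at least $c\delta$, with $c>0$ depending only on the norm. Choose in it a point $z_i$ at which $\varphi$ is at most its mean over the sector.

Let $y=t\omega$ with $\|\omega\|=1$ and $\delta\le t\le1$. Some $z_i$ has the form $(1+\tau)\omega'$ with $\|\omega'\|=1$, $\|\omega-\omega'\|\le1/2$ and $0<\tau\le\delta/2$. Hence
$$\|z_i-y\|\le(1+\tau-t)+t\|\omega'-\omega\|\le1+\tau-t/2\le1 .$$
All the chosen points together form $C_\delta$. For a suitable $K$, its cost is at most
$$w(\delta)=K\Big(A+\frac1\delta\int_{S_\delta}\varphi\,d\lambda\Big).$$
The first bound on $w$ is immediate. A point of norm $1+\tau$ lies in $S_\delta$ only for $2\tau\le\delta\le4\tau$, so Fubini's theorem gives $\int_0^1w\le K(1+\log2)A$. $\square$

**Lemma 3.** *There is $s_0<\infty$, depending only on the norm, such that $G_\varphi(s)\ge g(s)$ for every admissible $\varphi$ and every $s\ge s_0$.*

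**Proof.** Put $b=16dK$. Let $q_0$ be the $\lambda$-measure of an axis-parallel cube of diameter $1/(2b)$. Let $J$ be such that $bB$ is a union of $J$ sets of diameter at most $1/2$. Set
$$u=\min\Big\{\frac{q_0}3,\frac1{2J}\Big\},\qquad s_0=\frac{\log b}{u}.$$
Fix $s\ge s_0$. Then $su\ge1$, $g(s)\ge1/2$ and $e^{-su}\le1/b$. We may assume $G_\varphi(s)\le1$, since otherwise there is nothing to prove.

Let $Z=\{\varphi\le u\}$. The function $\operatorname{dist}(\cdot,Z)$ is continuous with bounded support. After translating $\varphi$, it attains its maximum at the origin. Put $\eta=\max\{0,1-\operatorname{dist}(0,Z)\}$, and define $A$, $w$ and $C_\delta$ as in Lemma 2. Then $\varphi>u$ on $\{\|z\|<1-\eta\}$. If $\eta>0$, every point is within distance $1-\eta/2$ of a point of $Z$, so
$$\text{every set of diameter at most }\eta/2\text{ lies in }z+B\text{ for some }z\in Z.\tag{5.1}$$

*Step 1: $\eta\le1/b$.* Since $su\ge1$, we have $1-e^{-s\varphi}\ge\min\{\varphi,u\}/(2u)$. Therefore $\int\min\{\varphi,u\}\,d\lambda\le2u$.

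Suppose $\eta>1/b$, and partition $\mathbb R^d$ into cubes $Q$ of diameter $1/(2b)$. For each $Q$ there is a point $z$ such that $Q\subseteq z+B$ and $\varphi(z)$ is at most the mean of $\min\{\varphi,u\}$ over $Q$. Indeed, if that mean equals $u$, we use (5.1). If it is smaller than $u$, a suitable point of $Q$ will do. These points form a cover of cost at most $2u/q_0<1$, a contradiction.

*Step 2: $\eta\le A/(4d)$.* Suppose not, and take $\delta=b\eta\in(0,1]$. The cost of $C_\delta$ is at most $2KA/(b\eta)=A/(8d\eta)<1/2$. The ball $\delta B$ is a union of $J$ sets of diameter at most $\eta/2$. By (5.1) it can be covered at cost at most $Ju\le1/2$. Together these give a cover of cost less than $1$, again a contradiction.

*Step 3: the deficit inside $B$.* For $\|z\|<1$, the set $\{z\}\cup C_{1-\|z\|}$ is a cover. Thus $1-\varphi(z)\le w(1-\|z\|)$, and
$$\int_B(1-\varphi)\,d\lambda\le d\int_0^1w(1-t)\,t^{d-1}\,dt\le2dKA .$$

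*Step 4: comparison.* For $u\le t\le1$, convexity and $u\le1/2$ give
$$e^{-st}-e^{-s}\le e^{-su}\,\frac{1-t}{1-u}\le\frac2b(1-t).$$
We apply this on $\{\|z\|<1-\eta\}$. The rest of $B$ has measure at most $d\eta$. By Steps 2 and 3,
$$\int_B(e^{-s\varphi}-e^{-s})\,d\lambda\le d\eta+\frac{4dKA}{b}\le\frac A2 .$$
By concavity, $1-e^{-s\varphi}\ge g(s)\varphi\ge\varphi/2$. Consequently
$$G_\varphi(s)-g(s)=\int_{B^c}(1-e^{-s\varphi})\,d\lambda-\int_B(e^{-s\varphi}-e^{-s})\,d\lambda\ge\frac A2-\frac A2=0.\qquad\square$$

We now prove Theorem 1. Concavity and Lemma 1 give
$$g(s)/\theta\le G_\varphi(s)\le s\int\varphi\,d\lambda.\tag{5.2}$$
The left inequality yields $\psi\le\theta\psi_0$. The right one, with Lemma 1, yields $\psi(a)\ge\theta a$. Since also $\psi\ge\psi_0$, this proves (2.3), and hence $\psi/\psi_0\to\theta$.

For $a>0$ let $\sigma=\log(\psi_0(a)/a)$ be the minimizer in the definition of $\psi_0(a)$. If $a\le e^{-s_0}$, then $\sigma\ge s_0$, and Lemma 3 gives $\psi_\varphi(a)\le(1+\sigma a)/g(\sigma)=\psi_0(a)$ for every admissible $\varphi$. Letting $s\to\infty$ in Lemma 3 gives $\psi(0)=1$. So $\psi=\psi_0$ on $[0,e^{-s_0}]$. Continuity elsewhere follows from $\psi(a)\le\psi(a')\le(a'/a)\psi(a)$ for $0<a<a'$.

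For monotonicity, fix $\varphi$ and $0<a<a'$, and put $c=\psi_\varphi(a)/\psi_0(a)$. Taking $s=\sigma$ in (2.1) gives $cG_\varphi(\sigma)\le g(\sigma)$. For $t\in(0,1]$, the ratio $(1-e^{-st})/(1-e^{-s})$ is nondecreasing in $s$, because $x/(e^x-1)$ is decreasing. Hence $G_\varphi/g$ is nondecreasing. For $s\le\sigma$ it follows that
$$\frac{1+sa'}{G_\varphi(s)}\ge c\,\frac{1+sa'}{g(s)}\ge c\,\psi_0(a').$$
For $s\ge\sigma$,
$$\frac{1+sa'}{G_\varphi(s)}\ge\frac{1+sa'}{1+sa}\,c\,\psi_0(a)\ge\frac{1+\sigma a'}{1+\sigma a}\,c\,\psi_0(a)=c\,\frac{1+\sigma a'}{g(\sigma)}\ge c\,\psi_0(a').$$
Thus $\psi_\varphi/\psi_0$ is nondecreasing, and so is its supremum $\psi/\psi_0$.

Finally, let $\theta>1$. If $\psi(a)=\psi_0(a)$ with $a>0$, then $x=\psi_0(a)/a\ge\theta$ by (2.3). By (2.2), $1/a=x-1-\log x\ge\theta-1-\log\theta$. So $\{\psi=\psi_0\}$ is an interval $[0,\kappa]$ with the stated bounds. $\square$

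### 5.3 Proof of Theorem 2

For admissible $\varphi$ and small $h$, put
$$S_\varphi(x)=\sum_{i=1}^N\varphi\big((X_i-x)/h\big),$$
using local coordinates around $x$. Each summand has Laplace transform at most $1-p_0vh^dG_\varphi(s)$. Markov's inequality therefore gives
$$\mathbf P\{S_\varphi(x)<y\}\le\exp\{sy-\Lambda(h)G_\varphi(s)\},\qquad s>0.\tag{5.3}$$

**Lemma 4.** *Let $0<\varepsilon<1$, and let $m\to\infty$ with $m=o(N)$, where $m$ need not divide $N$. With high probability the sample contains $m$ disjoint sets $D_j$ with*
$$|D_j|\le N/m\qquad\text{and}\qquad\Lambda(h_{D_j})\le(1+\varepsilon)^{d+4}\Psi(m).$$
*If $m/\log N\to\infty$, the failure probability is $O(1/N)$.*

**Proof.** *Tilings.* Fix a large integer $q$ and put $L=4q$. Since $\Psi(m)=o(N)$, we can choose $h\to0$ so that $1/(Lh)$ is an integer and $\Lambda(h)/\Psi(m)\to(1+\varepsilon)^3$. Rescale the torus by $1/h$. Divide each unit cube of the integer grid into a fixed number of congruent half-open cubes of diameter at most $\varepsilon$, called *cells*.

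For $\ell=0,\dots,q-1$, let $\mathcal T_\ell$ consist of the *tiles*
$$4\ell(1,\dots,1)+Lz+[0,L)^d,\qquad z\in\mathbb Z^d .$$
For a tile $W$ put $W^+=W+[-1,1]^d$. This is a union of a fixed number $k_0$ of cells. Let $\mu_\ell(x)$ be the number of $W\in\mathcal T_\ell$ with $x\in W^+$.

We have $\mu_\ell\le2^d$, and $\mu_\ell(x)=1$ unless a coordinate of $x$ lies in $4\ell+L\mathbb Z+[-1,1)$. Each coordinate does so for at most one $\ell$. Thus, for $q$ large,
$$\sum_\ell\mu_\ell(x)\le q+d2^d\le(1+\varepsilon)q,\qquad \mathbf E\mu_\ell(X_1)\le1+\frac{2^{d+1}d\max p}{L}\le1+\frac\varepsilon4 .$$
By Chebyshev's inequality, $\sum_i\mu_\ell(X_i)\le(1+\varepsilon/2)N$ for all $\ell$, except with probability $O(1/N)$.

*Local packing.* A *pattern* for $W$ is a set $P$ of cells of $W^+$ with $W\subseteq\bigcup_{Q\in P}(Q+B)$. Any choice of one point from each cell of a pattern covers $W$ with radius $1+\varepsilon$. Let $N_Q$ be the number of inputs in $Q$. By linear programming duality,
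$$\begin{aligned}\nu(W)&:=\max\Big\{\sum_Pz_P:\ z\ge0,\ \sum_{P\ni Q}z_P\le N_Q\text{ for all }Q\Big\}\\&\phantom{:}=\min\Big\{\sum_Qy_QN_Q:\ 0\le y\le1,\ \sum_{Q\in P}y_Q\ge1\text{ for all }P\Big\}.\end{aligned}\tag{5.4}$$
The constraint $y\le1$ does not change the minimum, since truncation at $1$ preserves feasibility.

The minimum is attained at one of finitely many vertices, and these do not depend on $N$, the tile or the data. For each vertex, $\varphi=\sum_Qy_QI_Q$ is admissible, because the cells of $W^+$ that meet a cover form a pattern.

Since $\psi_\varphi\le\psi$, for large $N$ there is $s>0$ with
$$\Lambda(h)G_\varphi(s)\ge(1+\varepsilon)^2(\log N+sm).$$
By (5.3), the event $\sum_Qy_QN_Q<(1+\varepsilon)^2m$ has probability at most $N^{-(1+\varepsilon)^2}$. There are $O(N)$ tiles, so with high probability
$$\nu(W)\ge(1+\varepsilon)^2m\quad\text{for all tiles }W.\tag{5.5}$$
If $m/\log N\to\infty$, then $\Lambda(h)/m\to(1+\varepsilon)^3\theta$. In this case fix $s$ with $(1+\varepsilon)g(s)>s$. By (5.2) and (5.3), the failure probability of (5.5) is $O(Ne^{-cm})=O(1/N)$.

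*Rounding.* For each tile, take an optimal $z$ and make $\lfloor z_P/((1+\varepsilon)q)\rfloor$ copies of each pattern $P$. By (5.5) there are at least $(1+\varepsilon)m/q-2^{k_0}$ copies. For large $N$ we can keep exactly $m_1=\lceil m/q\rceil$ of them.

A cell $Q$ lies in $W^+$ for at most $(1+\varepsilon)q$ tiles, and each such tile uses it at most $N_Q/((1+\varepsilon)q)$ times. We can therefore assign distinct inputs to all uses of all cells. Each copy becomes a *piece* of at most $k_0$ inputs that covers its tile with radius $1+\varepsilon$. All pieces are disjoint. Those from $\mathcal T_\ell$ contain in total at most
$$\frac{\sum_i\mu_\ell(X_i)}{(1+\varepsilon)q}\le\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac Nq$$
inputs.

*Assembly.* For each $\ell$, start with $m_1$ empty sets and go through the tiles of $\mathcal T_\ell$. Give the pieces of the current tile, in decreasing order of size, to the sets in increasing order of size. The sizes of two sets never differ by more than $k_0$: the old difference and the added difference have opposite signs, and each is at most $k_0$ in absolute value. For large $N$, each final set thus has size at most
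$$\frac{1+\varepsilon/2}{1+\varepsilon}\cdot\frac Nm+k_0\le\frac Nm .$$
We obtain $qm_1\ge m$ disjoint sets, each with mesh norm at most $(1+\varepsilon)h$ in the original scale. $\square$

**Upper bounds.** Apply Lemma 4 with $\overline m=\max\{m,\lceil\sqrt{\log N}\rceil\}$. Continuity of $\psi$ at $0$ gives $\Psi(\overline m)/\Psi(m)\to1$. Keep $m$ of the sets and fill them to size $n$, which cannot increase their mesh norms. This proves the upper bound for $H$.

For $R$, take $\Lambda(h)=(1+\varepsilon)^2\Psi_0(m)$ and choose $s$ with $\Lambda(h)g(s)\ge(1+\varepsilon)(\log N+sm)$. By (5.3), a given ball of radius $h$ has fewer than $m$ inputs with probability at most $N^{-1-\varepsilon}$. A union bound over an $\varepsilon h$-net gives $R\le(1+\varepsilon)h$ with high probability.

**Lower bounds.** If $h_{D_j}\le h$, the periodic lift of $(D_j-x)/h$ is a cover. Hence, whatever the block sizes,
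$$H\le h\quad\Longrightarrow\quad S_\varphi(x)\ge m\text{ for all }x .$$
By passing to subsequences, we may assume $m/\log N\to a\in[0,\infty]$.

*Case $a=\infty$.* Here $\Psi(m)/m\to\theta$. Let $\Lambda(h)=tm$ with $0<t<\theta$. By Lemma 1, choose $\varphi$ with $t\int\varphi\,d\lambda<1$. At a minimizer $x$ of $p$, the mean of $S_\varphi(x)$ is $(1+o(1))tm\int\varphi\,d\lambda$, and its variance is at most its mean. So $S_\varphi(x)<m$, and hence $H>h$, with high probability.

*Case $0<a<\infty$.* Let $\Lambda(h)=t\log N$ with $0<t<\psi(a)$. Choose an admissible $\varphi$ and numbers $t<t_1<t_2<\psi_\varphi(a)$. There are $\varepsilon>0$ and a fixed open cube $U$ on which $(1+\varepsilon)p\le(t_1/t)p_0$.

A Poisson variable with mean $(1+\varepsilon)N$ exceeds $N$ with high probability. By extending the sample and adding independent Poisson points, we can therefore arrange that, with high probability, the inputs in $U$ are contained in a Poisson process of constant intensity $(t_1/t)Np_0$.

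Fix at least $cN/\log N$ centers $x$ whose windows $x+h\operatorname{supp}\varphi$ are disjoint and lie in $U$. The corresponding sums $\widetilde S(x)$ over the Poisson process are independent, and
$$\mathbf Ee^{-s\widetilde S(x)}=\exp\{-t_1G_\varphi(s)\log N\}.$$
We use the lower bound in Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3). For a compound Poisson process $(V_\tau)$ with $\mathbf Ee^{-sV_\tau}=e^{-\tau G_\varphi(s)}$, and $0<\alpha<\beta$, it gives
$$\liminf_{\tau\to\infty}\frac1\tau\log\mathbf P\{V_\tau<\beta\tau\}\ge-\sup_{s\ge0}\{G_\varphi(s)-s\alpha\}.$$
Take $\alpha=a/t_2$ and $\beta\in(a/t_2,a/t_1)$. Since $t_2G_\varphi(s)\le1+sa$ for all $s$, the supremum is at most $1/t_2$. Put $a_1=\beta t_1<a$. Each center then satisfies $\widetilde S(x)<a_1\log N$ with probability at least $N^{-t_1/t_2-o(1)}$. As $t_1/t_2<1$, independence shows that with high probability
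$$S_\varphi(x)<a_1\log N<m\quad\text{for one of the centers }x.\tag{5.6}$$
Thus $H>h$.

*Case $a=0$.* Let $\Lambda(h)=t\log N$ with $0<t<t_1<1$, and use the same coupling. Each of $cN/\log N$ disjoint balls of radius $h$ in $U$ is free of Poisson points with probability $N^{-t_1}$, independently. With high probability one of them is empty, so $H\ge R>h$.

Since $R\le h$ if and only if $S_{I_B}(x)\ge m$ for all $x$, the same arguments with $\varphi=I_B$ give the lower bound for $R$. This proves (2.4). Parts (a) and (b) follow from Theorem 1. $\square$

### 5.4 Proof of Theorem 3

Since $H^\circ\le H$, only the lower bound is needed. Again assume $m/\log N\to a$, now with $a>0$.

Let $h_D$ be the mesh norm of the whole sample. Then $H\le H^\circ+h_D$, and $\Lambda(h_D)/\log N\to1$ in probability by Theorem 2 with one block. This settles the case $a=\infty$.

For $a<\infty$, take $h$, $\varphi$ and $a_1$ as in (5.6), and let $\operatorname{supp}\varphi\subseteq L_0B$. Any finite set that covers $(L_0+1)B$ has cost at least $1$, since it can be completed to a cover by points outside $L_0B$.

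Set aside the last $\lceil\gamma N\rceil$ inputs. With high probability (5.6) holds for the sum over the other inputs. Let $x$ be the first center for which it does. The inputs set aside are independent of $x$. Their contribution to $S_\varphi(x)$ has conditional mean and variance $O(\gamma\log N)$. For a small fixed $\gamma>0$, we therefore still have $S_\varphi(x)<m$ with high probability.

Fix $\delta\in(0,1)$. The ball $x+h(L_0+1)B$ is covered by a bounded number of balls of radius $\delta h/2$. With high probability each contains one of the inputs set aside, because the expected counts tend to infinity. If $H^\circ\le(1-\delta)h$, every block of an optimal partition would then cover $x+h(L_0+1)B$ with radius $h$. This would force $S_\varphi(x)\ge m$. Hence $H^\circ>(1-\delta)h$ with high probability. $\square$

### 5.5 Proof of Theorem 4

Write $\Lambda=\Lambda(h)\asymp N^{2r/(2r+d)}$.

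(a) Choose $\tau<1/\theta$ with $m\le\tau\Lambda$ for large $N$, and put $k=\lfloor\tau\Lambda/m\rfloor$. Then $\tau\Lambda/2\le km\le\tau\Lambda$ and $\Psi(km)=(1+o(1))\theta km$. Apply Lemma 4 to $km$, with $(1+\varepsilon)^{d+4}\theta\tau<1$. Except with probability $O(1/N)$, it provides $km$ disjoint sets of size at most $N/(km)$ and mesh norm at most $h$. Merge them in groups of $k$ and fill the resulting blocks to size $n$. On the exceptional event use any fixed division.

Outside the exceptional event, every ball of radius $h$ contains at least $k$ inputs of every block. So $\overline f_h(x)$ is a convex combination of responses whose inputs lie within $h$ of $x$, with all weights at most $1/(km)$. Given the inputs, its bias is at most $c_0h^r$ and its variance is at most $M^2/(km)$. The loss never exceeds $4M^2$. Therefore
$$\mathbf E\|\overline f_h-f_\rho\|_\rho^2\le c_0^2h^{2r}+\frac{2M^2}{\tau\Lambda}+O\Big(\frac{M^2}N\Big)=O\big(N^{-2r/(2r+d)}\big).$$

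(b) Choose $\tau>1/\theta$ with $m\ge\tau\Lambda$ for large $N$. By the definition of $\theta$, there are $\varepsilon\in(0,1)$ and $L$ such that
$$(1+\varepsilon)^{d+1}(L+2)^d\le(1-\varepsilon)\tau v\,\mathcal N(L).$$
Put $h'=(1+\varepsilon)h$. In a fixed cube on which $p\le(1+\varepsilon/2)p_0$, place $J\asymp h^{-d}$ disjoint closed cubes of side $(L+2)h'$. With high probability, the total number of inputs in these cubes is at most
$$(1+\varepsilon)Np_0J(L+2)^d(h')^d\le(1-\varepsilon)mJ\mathcal N(L).$$

On this event, take any partition into $m$ blocks. For at least $\varepsilon mJ$ pairs of a block $D_j$ and a cube, the cube holds fewer than $\mathcal N(L)$ inputs of $D_j$. For such a pair, the concentric cube of side $Lh'$ contains a point $y$ at distance greater than $h'$ from $D_j$. Then $f_{j,h}=0$ on the ball of radius $\varepsilon h$ about $y$, and this ball lies inside the larger cube.

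Since $Y\equiv M$, each $f_{j,h}$ takes only the values $0$ and $M$. Hence
$$\|\overline f_h-f_\rho\|_\rho\ge\int(M-\overline f_h)\,p\,dx\ge\frac Mm\cdot\varepsilon mJ\cdot p_0v(\varepsilon h)^d .$$
The right side is bounded away from zero. $\square$

## 6 Conclusion

We determined, to first order, the smallest mesh norm that all blocks of a division can share. It agrees with the nearest neighbor bound up to $\kappa\log N$ blocks, and the ratio of the corresponding volumes then rises to the covering density. The same density gives the exact number of blocks that the plain average of naive kernel estimates can tolerate.

Three questions remain. First, we do not know the value of $\kappa$, even in the plane, or which admissible functions replace $I_B$ beyond it. A closed form for $\psi$ would determine $\theta$, which is unknown for Euclidean balls when $d\ge3$. Second, on domains with boundary the faces and corners already affect $R$ (Penrose, 2023), and their effect on $H$ is open. Third, the linear programs in Algorithm 1 have bounded but very large size, so a practical division with nearly the same guarantee would be useful.
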